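\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,times}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathcal H}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{center}
{\bf\LARGE An elementary proof of the error bound for\\[4pt]
sparse additive auto-regressive networks}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Consider a time series on $d$ nodes in which the natural parameter of each node is a sparse sum of smooth functions of the previous state. Zhou and Raskutti bounded the mean-squared error of a penalized likelihood estimator of these functions by transferring empirical process bounds from independent to mixing samples. We give a short, self-contained proof of their theorem in which only scalar averages need to concentrate. One inequality for Mercer coefficients supplies all the uniformity over functions, and the conditional independence of the nodes supplies a compatibility inequality that is missing from the original argument. The leading constant is explicit and depends only on the tuning constants. The same proof covers their result for $\phi$-mixing chains.
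\end{abstract}

\section{Introduction}

Spike counts of neurons, returns of stocks and crime counts of neighborhoods are examples of multi-variate time series in which one wants to learn which nodes drive which. Hall, Raskutti and Willett~\cite{HRW} studied this question for high-dimensional generalized linear auto-regressions. To allow non-linear influences, Zhou and Raskutti~\cite{ZR} combined that model with sparse additive regression~\cite{KY,MGB,RWY,RLLW}:
\begin{equation}\label{eq:model}
X_{t+1,j}\mid X_t\sim p\Big(v_j+\sum_{k=1}^d f^*_{j,k}(X_{t,k})\Big).
\end{equation}
Here $p$ is an exponential family and each $f^*_{j,k}$ lies in a reproducing kernel Hilbert space (RKHS). Their main theorem bounds the error of a doubly penalized estimator in terms of the sparsity, the kernel eigenvalues and the mixing rate.

The proof in~\cite{ZR}, which is the only one we know of, rests on three uniform bounds. They concern the noise, the univariate empirical norms, and the truncated squares of sparse additive functions. The last two are deduced from empirical process theorems in~\cite{RWY}. In this paper we show that those theorems are not needed.

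\subsection{Our contributions}

\begin{itemize}
\item We prove Theorem 1 of~\cite{ZR} with the same estimator, tuning parameters, rate and probability. Our Lemma~\ref{lem:conc} takes the place of Theorems 3--4 and Lemmas 3--5 of~\cite{ZR}, and of the results from~\cite{RWY} behind them. It uses scalar tail bounds and a union bound. There is no symmetrization, chaining, truncation or concentration of suprema.

\item We repair the last step of the argument. Section 5.6 of~\cite{ZR} uses
\[
\sum_{k\in S}\|g_k\|_2\le\sqrt{|S|}\,\Big\|\sum_{k\in S}g_k\Big\|_2
\qquad\text{and}\qquad
\Big\|\sum_{k\in S}g_k\Big\|_T\le\Big\|\sum_{k=1}^dg_k\Big\|_T ,
\]
both of which can fail when nodes are correlated. Lemma~\ref{lem:comp} derives a substitute from model~\eqref{eq:model}, so no incoherence assumption is added.

\item We identify the constants. The leading one does not depend on the model. The one in the failure probability depends on the kernel, and an example shows that constants independent of the kernel do not exist. The example is not part of the proof.
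\end{itemize}

Several ingredients come from earlier work. Bounding the noise one eigenfunction at a time is the method of Theorem 3 in~\cite{ZR}; our observation is that the same calculation controls the empirical norm of every additive function. Entrywise comparison of Gram matrices is standard for the lasso~\cite{GB,KC}. The form of our norm comparison, and its use with a compatibility inequality, follow Meier, van de Geer and B\"uhlmann~\cite{MGB} and Tan and Zhang~\cite{TZ}, who treat independent data and assume compatibility. Lower bounds on conditional second moment matrices are used in the parametric case in~\cite{HRW}. The rescaling argument in Section~\ref{sec:basic} is that of van de Geer~\cite{vdG}.

Sections~\ref{sec:prelim} and~\ref{sec:model} fix the setting. Section~\ref{sec:main} states the results, and Section~\ref{sec:proof} contains the whole proof of the main theorem. The appendix treats $\phi$-mixing and the example.

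\section{Preliminaries}\label{sec:prelim}

\subsection{Reproducing Kernel Hilbert Spaces}

Let $(X_t)_{t\ge0}$ be stationary, with values in $\mathbb R^d$. Fix a finite or infinite sequence of eigenvalues $\mu_1\ge\mu_2\ge\dots>0$ with trace $\HH_\mu=\sum_i\mu_i<\infty$. The RKHS for coordinate $k$ is given by its Mercer expansion,
\[
\HH_k=\Big\{g_k=\sum_i\alpha_{k,i}\Phi_{k,i}\ :\ \|g_k\|_\HH^2=\sum_i\alpha_{k,i}^2/\mu_i<\infty\Big\},
\]
where the $\Phi_{k,i}$ are orthonormal under the law of $X_{0,k}$. In~\cite{ZR} the spaces are taken equal to simplify notation. We let the eigenfunctions depend on $k$ because the marginal laws may.

We identify a tuple $g=(g_1,\dots,g_d)$, $g_k\in\HH_k$, with the \emph{additive function} $g(x)=\sum_kg_k(x_k)$, and write
\[
\|g\|_2^2=\E g(X_0)^2,\qquad \|g\|_T^2=\frac1T\sum_tg(X_t)^2,\qquad \|g\|_{\HH,1}=\sum_k\|g_k\|_\HH .
\]
Sums over $t$ run over the $T$ observed transitions, $0\le t<T$. The inner products are $\langle\cdot,\cdot\rangle_2$ and $\langle\cdot,\cdot\rangle_T$.

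\subsection{Mixing}

The coefficient $\beta(\ell)$ is the supremum over $t$ of the total variation distance between the joint law of $(X_u)_{u\le t}$ and $(X_u)_{u\ge t+\ell}$ and the product of their laws. Splitting off one observation at a time gives the usual blocking principle~\cite{ND,Yu}: the law of $n$ observations spaced $\ell$ apart is within $n\beta(\ell)$, in total variation, of the law of $n$ independent copies of $X_0$.

The coefficient $\phi(\ell)$ is the supremum of $|\PP(A\mid A')-\PP(A)|$ over $t$, events $A'$ determined by $(X_u)_{u\le t}$, and events $A$ determined by $(X_u)_{u\ge t+\ell}$.

We also use Hoeffding's inequality~\cite{Hoe}: a sum of $n$ independent variables, or of $n$ martingale differences, with values in $[-b,b]$ deviates from its mean by more than $xb\sqrt n$ with probability at most $2e^{-x^2/2}$.

\section{Model and estimator}\label{sec:model}

\subsection{Sparse additive auto-regressive network model}

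Let $p_\theta(x)=\exp(\theta\varphi(x)-Z(\theta))$ be densities with respect to a fixed base measure. Model~\eqref{eq:model} says that, given $X_0,\dots,X_t$, the coordinates of $X_{t+1}$ are independent, and the $j$th has density $p_\theta$ with $\theta=v_j+f_j^*(X_t)$. The offsets $v_j\in[v_{\min},v_{\max}]$ are known. The components of $f_j^*$ satisfy $\|f^*_{j,k}\|_\HH\le1$ and vanish for $k$ outside a set $S_j$ of size $s_j$. We write $s_{\max}=\max(1,s_1,\dots,s_d)$.

\subsection{Sparse and smooth estimator}

Define the penalty $\Omega(g)=\sum_k(\lambda_T\|g_k\|_T+\lambda_H\|g_k\|_\HH)$. The estimator $\hat f_j$ is any minimizer of
\begin{equation}\label{eq:obj}
\frac1{2T}\sum_t\Big(Z(v_j+g(X_t))-(v_j+g(X_t))\,\varphi(X_{t+1,j})\Big)+\Omega(g)
\end{equation}
over additive $g$ with $\max_k\|g_k\|_\HH\le1$.

\section{Main results}\label{sec:main}

Put $L=\log(dT)$ and let $1\le m\le T$. We recall the two univariate rates of~\cite{ZR}. The rate $\epsilon_m$ is the least $\sigma>0$ with $m^{-1/2}(\sum_i\min(\mu_i,\sigma^2))^{1/2}\le\sigma^2$. The rate $\tilde\epsilon_m$ is the least $\sigma>0$ for which some integer $M\ge1$ satisfies
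\begin{equation}\label{eq:crit}
\frac{3\log(MdT)}{\sqrt m}\Big(\sum_{i\le M}\min(\mu_i,\sigma^2)\Big)^{1/2}
+\sqrt{\frac Tm}\Big(\sum_{i>M}\min(\mu_i,\sigma^2)\Big)^{1/2}\le\frac{\sigma^2}L .
\end{equation}
The left side divided by $\sigma$ is non-increasing, so~\eqref{eq:crit} persists for all $\sigma\ge\tilde\epsilon_m$. Comparing the two definitions shows that $\epsilon_m\le\tilde\epsilon_m$ when $L\ge1$.

\subsection{Assumptions}

As in~\cite{ZR}, every $g_k\in\HH_k$ has mean zero and satisfies $\|g_k\|_\infty\le\|g_k\|_\HH$, and $\|\Phi_{k,i}\|_\infty\le B$. That paper takes $B=1$. We allow $1\le B\le2$, which admits the real Fourier basis. By Cauchy--Schwarz, additive functions satisfy
\begin{equation}\label{eq:sup}
\|g\|_\infty\le B\sqrt{\HH_\mu}\,\|g\|_{\HH,1}.
\end{equation}
The four assumptions of~\cite{ZR} are the following.

\begin{assumption}[Bounded Noise]\label{as:noise}
With high probability, the variables $w_{t,j}=\frac12\big(\varphi(X_{t+1,j})-Z'(v_j+f_j^*(X_t))\big)$ are bounded by $L$ in absolute value.
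\end{assumption}

\begin{assumption}[Strong Convexity]\label{as:conv}
Let $a=(16B\sqrt{\HH_\mu}+1)s_{\max}$. For $x,y\in(v_{\min}-a,v_{\max}+a)$,
\[
B_Z(x\,\|\,y):=Z(x)-Z(y)-Z'(y)(x-y)\ge\vartheta(x-y)^2 .
\]
\end{assumption}

\begin{assumption}[Mixing]\label{as:mix}
The chain~\eqref{eq:model} is stationary, and either (a) $\beta(\ell)\le\beta_0\ell^{-r_\beta}$ with $r_\beta>1$, or (b) $\phi(\ell)\le\phi_0\ell^{-r_\phi}$ with $r_\phi>0$. We may take $\beta_0,\phi_0\ge1$.
\end{assumption}

\begin{assumption}[Fourth Moment]\label{as:four}
For each $j$, $\E g(X_0)^4\le C_4\,\E g(X_0)^2$ whenever $g$ has at most $s_j$ non-zero components, all in the unit ball.
\end{assumption}

\emph{Remark.} The value of $a$ is the one given in~\cite{ZR} for the Bernoulli and Poisson families; for the Gaussian family they take $a=\infty$. As in their proof, $\vartheta$ is normalized to lie in $(0,1]$. We shall not need Assumption~\ref{as:noise}, since the exponential family already controls the tails of $w_{t,j}$.

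\subsection{Main Theorem}

{\bf Tuning parameters:} Fix constants $c_1\ge1$ and $K\ge8\sqrt2$. Let $\gamma_m=c_1\max(\epsilon_m,\sqrt{L/m})$. From now on,
\[
\sigma=\max(\gamma_m,\tilde\epsilon_m),\qquad \lambda=\sigma\sqrt{m/T},
\]
so that $\sigma$ is the quantity $\tilde\gamma_m$ of~\cite{ZR}. Their choice of penalties is
\begin{equation}\label{eq:tune}
8\sqrt2\,\lambda\le\lambda_T\le K\lambda,\qquad 8\sqrt2\,\lambda\sigma\le\lambda_H\le K\lambda\sigma .
\end{equation}

\begin{theorem}[Theorem 1 of~\cite{ZR}]\label{thm:main}
Suppose Assumptions~\ref{as:conv}, \ref{as:mix}(a) and~\ref{as:four} hold. Let $1/r_\beta\le c_0\le1$ and $m=T^{(c_0r_\beta-1)/(c_0r_\beta)}$. With probability at least
\[
1-\frac1T-c_2\exp(-c_3m\gamma_m^2)-T^{-(1-c_0)/c_0},
\]
we have, for all $1\le j\le d$,
\begin{equation}\label{eq:main}
\|\hat f_j-f_j^*\|_T^2\le C\frac{s_j}{\vartheta^2}\left(\frac{\log(dT)}{\sqrt{mT}}+\sqrt{\frac mT}\,\tilde\epsilon_m^2\right).
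\end{equation}
One may take $C=20Kc_1^2$ and $c_3=1$, and replace $\vartheta^2$ by $\vartheta$. The constant $c_2$ depends only on $Z$, $v_{\min}$, $v_{\max}$, $\mu_1$, $\HH_\mu$, $B$, $C_4$, $\beta_0$, $r_\beta$, $c_1$ and $K$. In particular, no constant depends on $T$, $d$, the $s_j$ or $f^*$.
\end{theorem}

The next result is Theorem 2 of~\cite{ZR}, where it is stated for $0.781\le r_\phi\le2$.

\begin{theorem}\label{thm:phi}
Under Assumptions~\ref{as:conv}, \ref{as:mix}(b) and~\ref{as:four}, with $m=T^{r_\phi/(r_\phi+2)}$, the bound~\eqref{eq:main} holds for all $j$ with probability at least $1-1/T-c_2\exp(-c_3(m\gamma_m^2)^2)$. The constants are as above, with $\phi_0,r_\phi$ in place of $\beta_0,r_\beta$.
\end{theorem}

We deduce Theorem~\ref{thm:main} from a version with no unspecified constants and no fourth moment assumption. Let $R=\max_j\|f_j^*\|_\infty$, and let $\bar Z$ be the maximum of $Z''$ on $[v_{\min}-3R-\frac12,\,v_{\max}+3R+\frac12]$. By~\eqref{eq:sup} this interval lies inside that of Assumption~\ref{as:conv}, so $\bar Z<\infty$. Put
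\[
\kappa=e^{-4R^2\bar Z},\qquad h=\Big(\sum_i\min(\mu_i,\sigma^2)\Big)^{1/2},\qquad \eta=\frac{16\sqrt{\beta_0}\,h}L .
\]

\begin{theorem}\label{thm:explicit}
Suppose Assumptions~\ref{as:conv} and~\ref{as:mix}(a) hold, $m$ is as in Theorem~\ref{thm:main}, and
\[
\text{\rm(i) } L\ge\max(6,\bar Z),\qquad
\text{\rm(ii) } 36K^2s_{\max}\eta\le\kappa,\qquad
\text{\rm(iii) } 4\lambda_T^2\le\kappa\vartheta\lambda_H\ \text{ or }\ 4\lambda_T\le\lambda_H .
\]
Then $\|\hat f_j-f_j^*\|_T^2\le20s_j\lambda_H/\vartheta$ for all $j$, with probability at least $1-1/T-T^{-(1-c_0)/c_0}$.
\end{theorem}

Assumption~\ref{as:four} implies $s_j\le C_4/\mu_1$, and this is our only use of it. It makes (i)--(iii) automatic once $dT$ exceeds a constant. The sole purpose of $c_2$, which may be very large, is to cover smaller $dT$.

\subsection{Examples}

Theorem~\ref{thm:explicit} allows the degrees to grow while the kernel stays fixed, which Assumption~\ref{as:four} excludes. Take the Gaussian family, a fixed kernel of finite rank, and bounded $R$. Choosing $M$ equal to the rank gives $\sigma,h=O(L^2/\sqrt m)$. For large $T$, conditions (i)--(iii) then hold for $s_{\max}$ up to a constant multiple of $\sqrt m/L$, and the error is $O(s_jL^4/\sqrt{mT})$.

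In general, neither the dependence on the kernel nor the control of the degrees can be dropped from Theorem~\ref{thm:main}. The obstruction is near-collinearity, as it is for the lasso~\cite{DHL}.

\begin{proposition}\label{prop:ex}
There are two sequences of standard Gaussian networks satisfying Assumptions~\ref{as:noise}, \ref{as:conv} and~\ref{as:mix}(a) with fixed constants, along which $T\to\infty$ and, for every fixed $C$, the bound~\eqref{eq:main} fails with probability tending to one.
\begin{itemize}
\item[(a)] In the first, Assumption~\ref{as:four} holds with a fixed $C_4$, but the kernels vary and $\mu_1\to0$.
\item[(b)] In the second, the kernel is fixed, and the inequality in Assumption~\ref{as:four} holds with a fixed $C_4$ for those $g$ with $\|g\|_2\le1$.
\end{itemize}
\end{proposition}

\section{Proof for the main result (Theorem~\ref{thm:main})}\label{sec:proof}

We measure additive functions in the norm
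\[
N(g)=\sum_k\big(\|g_k\|_2+\sigma\|g_k\|_\HH\big).
\]
The idea is that $N(g)$ controls a weighted $\ell_1$ norm of the Mercer coefficients of $g$. A linear or quadratic form in $g$ can therefore be bounded entry by entry.

\subsection{Passing to Mercer coefficients}

Fix $M$ satisfying~\eqref{eq:crit}, put $\Lambda=\log(MdT)$, and define
\[
\omega_i=3\Lambda/\sqrt m\quad(i\le M),\qquad \omega_i=\sqrt{T/m}\quad(i>M).
\]
The coefficients of $g_k$ satisfy $\sum_i\alpha_{k,i}^2/\min(\mu_i,\sigma^2)\le\|g_k\|_\HH^2+\|g_k\|_2^2/\sigma^2\le N(g_k)^2/\sigma^2$. For any set $I$ of indices, Cauchy--Schwarz gives
\[
\sum_k\sum_{i\in I}|\alpha_{k,i}|\le\Big(\sum_{i\in I}\min(\mu_i,\sigma^2)\Big)^{1/2}\frac{N(g)}\sigma .
\]
Apply this to all indices, and then to $\{i\le M\}$ and $\{i>M\}$ together with~\eqref{eq:crit}. The result is
\begin{equation}\label{eq:coef}
\sum_{k,i}|\alpha_{k,i}|\le\frac h\sigma N(g),\qquad \sum_{k,i}\omega_i|\alpha_{k,i}|\le\frac\sigma LN(g).
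\end{equation}
Note that $\sigma$ cancels in the product of these two bounds. This is why an entrywise estimate suffices for the empirical norm.

\subsection{Controlling the noise term and the empirical norm}

Write $\langle w_j,g\rangle_T=T^{-1}\sum_tw_{t,j}\,g(X_t)$.

\begin{lemma}\label{lem:conc}
Under Assumption~\ref{as:mix}(a) and condition {\rm(i)}, with probability at least $1-1/T-T^{-(1-c_0)/c_0}$, all $j$ and all additive $g$ satisfy
\begin{equation}\label{eq:good}
|\langle w_j,g\rangle_T|\le2\lambda N(g),\qquad \big|\|g\|_T^2-\|g\|_2^2\big|\le\eta N(g)^2 .
\end{equation}
\end{lemma}

\begin{proof}
We may assume $T\ge2$. It suffices to show that, for all indices,
\begin{align}
|\langle w_j,\Phi_{k,i}\rangle_T|&\le BL\sqrt{m/T}\,\omega_i,\label{eq:lin}\\
|\langle\Phi_{k,i},\Phi_{k',i'}\rangle_T-\langle\Phi_{k,i},\Phi_{k',i'}\rangle_2|&\le2B^2\sqrt{\beta_0}\,(\omega_i+\omega_{i'}).\label{eq:quad}
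\end{align}
Indeed, expand $g$ in its absolutely convergent series and use~\eqref{eq:coef}. The two left sides in~\eqref{eq:good} are then at most $B\lambda N(g)$ and $4B^2\sqrt{\beta_0}(h/L)N(g)^2$, and $B\le2$.

\emph{The noise.} Let $\theta=v_j+f_j^*(X_t)$. For $|u|\le1$,
\[
\E[e^{uw_{t,j}}\mid X_0,\dots,X_t]=\exp B_Z(\theta+u/2\,\|\,\theta)\le e^{\bar Zu^2/8}\le e^{Lu^2/8}.
\]
Take $u=\pm\Phi_{k,i}(X_{t,k})/(BL\sqrt T)$, multiply over $t$ by successive conditioning, and apply Markov's inequality. For each $j,k$ and $i\le M$, this shows that~\eqref{eq:lin} fails with probability at most $2e^{1/8}e^{-3\Lambda}\le3e^{-3\Lambda}$.

For all $k$ and all $i>M$ at once, \eqref{eq:lin} follows from $\sum_t|w_{t,j}|\le TL$. The choices $u=\pm1$ bound the conditional mean of $e^{|w_{t,j}|}$ by $2e^{L/8}\le e^{L/4}$. So for each $j$ this inequality fails with probability at most $e^{-3TL/4}\le(dT)^{-3/2}$.

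\emph{The Gram matrix.} If $i>M$ or $i'>M$, then~\eqref{eq:quad} is trivial, since its left side is at most $2B^2$. There remain at most $(dM)^2$ products $\psi=\Phi_{k,i}\Phi_{k',i'}$, each bounded by $B^2$. Split the times into residue classes modulo $\ell=\lceil\beta_0T/m\rceil\le2\beta_0T/m$. Call a non-empty class $J$ \emph{bad} if one of these products has
\[
\Big|\sum_{t\in J}\big(\psi(X_t)-\E\psi(X_0)\big)\Big|>3B^2\Lambda\sqrt{|J|}.
\]
By the blocking principle and Hoeffding's inequality, $J$ is bad with probability at most $|J|\beta(\ell)+2(dM)^2e^{-3\Lambda}$. Suppose no class is bad. Since $\sum_J\sqrt{|J|}\le\sqrt{\ell T}$, the left side of~\eqref{eq:quad} is at most $3B^2\Lambda\sqrt{\ell/T}\le B^2\sqrt{2\beta_0}\,\omega_i$, as required.

Finally, $T\beta(\ell)\le T(m/T)^{r_\beta}=T^{-(1-c_0)/c_0}$. Since $dT\ge e^6$, the other failure probabilities add up to at most
\[
\frac{3d^2M+2T(dM)^2}{(MdT)^3}+\frac d{(dT)^{3/2}}\le\frac1T\Big(\frac5{dT}+\frac1{\sqrt{dT}}\Big)\le\frac1T.\qedhere
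\]
\end{proof}

\subsection{Exploiting conditional independence}

\begin{lemma}\label{lem:comp}
Every additive $g$ satisfies $\kappa\sum_k\|g_k\|_2^2\le\|g\|_2^2$.
\end{lemma}

\begin{proof}
We use the argument of the Chapman--Robbins inequality~\cite{CR}. For $\theta,\theta'\in[v_k-R,v_k+R]$,
\[
\E_\theta(p_{\theta'}/p_\theta)^2=\exp\big(Z(2\theta'-\theta)-2Z(\theta')+Z(\theta)\big)\le e^{\bar Z(\theta'-\theta)^2}\le1/\kappa .
\]
The stationary density $\pi_k$ of coordinate $k$ is a mixture of such $p_{\theta'}$, so $\Var_\theta(\pi_k/p_\theta)\le1/\kappa-1$ by Jensen's inequality. As $g_k$ has mean zero under $\pi_k$, its covariance with $\pi_k/p_\theta$ under $p_\theta$ is $-\E_\theta g_k$. Cauchy--Schwarz gives $(\E_\theta g_k)^2\le(1/\kappa-1)\Var_\theta g_k$, that is, $\Var_\theta g_k\ge\kappa\,\E_\theta g_k^2$. The coordinates of $X_1$ are independent given $X_0$, so
\[
\E[g(X_1)^2\mid X_0]\ge\sum_k\Var(g_k(X_{1,k})\mid X_0)\ge\kappa\sum_k\E[g_k(X_{1,k})^2\mid X_0].
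\]
Now take expectations.
\end{proof}

\subsection{Solving the basic inequality}\label{sec:basic}

We prove Theorem~\ref{thm:explicit} by a deterministic argument on the event~\eqref{eq:good}. Fix $j$ and drop it from the notation.

Applied to a single component, \eqref{eq:good} gives $|\|g_k\|_T-\|g_k\|_2|\le\sqrt\eta\,N(g_k)$. Condition (ii) implies $\eta\le1/4$, so $N(g)\le2\sum_k(\|g_k\|_T+\sigma\|g_k\|_\HH)$. By~\eqref{eq:tune},
\begin{equation}\label{eq:pen}
\lambda N(g)\le\tfrac14\Omega(g),\qquad |\langle w,g\rangle_T|\le\tfrac12\Omega(g).
\end{equation}

Let $\Delta=\tau(\hat f-f^*)$ with $0\le\tau\le1$. By convexity, the objective~\eqref{eq:obj} is no larger at $f^*+\Delta$ than at $f^*$. With $\theta_t=v+f^*(X_t)$, this says
\[
\mathcal B:=\frac1{2T}\sum_tB_Z(\theta_t+\Delta(X_t)\,\|\,\theta_t)\le\langle w,\Delta\rangle_T+\Omega(f^*)-\Omega(f^*+\Delta).
\]
Since $f^*$ vanishes off $S$, the triangle inequality bounds the difference of penalties by $2\sum_{k\in S}\Omega(\Delta_k)-\Omega(\Delta)$. Using~\eqref{eq:pen} and $\|\Delta_k\|_\HH\le2$, we obtain
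\begin{equation}\label{eq:basic}
\mathcal B+\tfrac12\Omega(\Delta)\le2\lambda_T\sum_{k\in S}\|\Delta_k\|_T+4s\lambda_H .
\end{equation}
If $s=0$, this forces $\hat f=f^*$. For $s\ge1$ we claim that
\begin{equation}\label{eq:absorb}
2\lambda_T\sum_{k\in S}\|\Delta_k\|_T\le\frac\vartheta4\|\Delta\|_T^2+s\lambda_H+\frac16\Omega(\Delta).
\end{equation}
If $4\lambda_T\le\lambda_H$, this follows from $\|\Delta_k\|_T\le2$. Otherwise use Lemma~\ref{lem:comp} and~\eqref{eq:good}:
\[
\sum_{k\in S}\|\Delta_k\|_T\le\sqrt{s/\kappa}\,\|\Delta\|_2+\sqrt\eta\,N(\Delta)\le\sqrt{s/\kappa}\,\big(\|\Delta\|_T+2\sqrt\eta\,N(\Delta)\big).
\]
Multiply by $2\lambda_T$. The inequality $2xy\le\vartheta x^2/4+4y^2/\vartheta$, together with $\lambda_T\le K\lambda$ and~\eqref{eq:pen}, bounds the result by
\[
\frac\vartheta4\|\Delta\|_T^2+\frac{4s\lambda_T^2}{\kappa\vartheta}+K\sqrt{\frac{s\eta}\kappa}\,\Omega(\Delta).
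\]
Now~\eqref{eq:absorb} follows from (ii) and (iii).

Suppose that $\|\Delta\|_{\HH,1}<16s$. By~\eqref{eq:sup} and $\|f^*\|_\infty\le s$, both $\theta_t$ and $\theta_t+\Delta(X_t)$ lie in the interval of Assumption~\ref{as:conv}. Hence $\mathcal B\ge\frac\vartheta2\|\Delta\|_T^2$, and~\eqref{eq:basic} and~\eqref{eq:absorb} give
\begin{equation}\label{eq:final}
\frac\vartheta4\|\Delta\|_T^2+\frac13\Omega(\Delta)\le5s\lambda_H .
\end{equation}
In particular $\|\Delta\|_{\HH,1}\le15s$. Thus $\tau\|\hat f-f^*\|_{\HH,1}$ never enters $(15s,16s)$ as $\tau$ runs from $0$ to $1$, and so it is at most $15s$ at $\tau=1$. Therefore~\eqref{eq:final} holds for $\Delta=\hat f-f^*$, which proves Theorem~\ref{thm:explicit}.\qed

\subsection{Completing the proof}\label{sec:complete}

Any $g$ covered by Assumption~\ref{as:four} has $\|g\|_2^4\le\E g^4\le C_4\|g\|_2^2$, hence $\|g\|_2^2\le C_4$. For $g=\sqrt{\mu_1}\sum_{k\in S_j}\pm\Phi_{k,1}$, the average of $\|g\|_2^2$ over all choices of signs is $s_j\mu_1$. So $s_j\le C_4/\mu_1$, and only finitely many values of $s_{\max}$ can occur.

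For each such value we may take $\vartheta\le1$ as large as Assumption~\ref{as:conv} permits, since this only strengthens the conclusion. Also $R\le B\sqrt{\HH_\mu}\,s_{\max}$. Thus $s_{\max}$, $\bar Z$, $1/\kappa$ and $1/\vartheta$ are bounded in terms of the quantities listed in Theorem~\ref{thm:main}. Since $h\le\sqrt{\HH_\mu}$, conditions (i) and (ii) hold once $L$ exceeds a constant. For (iii), note from~\eqref{eq:tune} that
\[
4\lambda_T^2/\lambda_H\le K^2\sqrt{m/T}\le K^2T^{-1/(2r_\beta)},\qquad 4\lambda_T/\lambda_H\le K/\sigma\le K\sqrt{T/L}.
\]
The first alternative in (iii) holds when $T$ is at least some constant $T_0$. The second holds when $T<T_0$ and $L\ge K^2T_0$.

So there is a constant $n_0$ such that Theorem~\ref{thm:explicit} applies whenever $dT\ge n_0$. It gives
\[
\|\hat f_j-f_j^*\|_T^2\le\frac{20Ks_j}\vartheta\sqrt{\frac mT}\,\sigma^2\le\frac{20Kc_1^2s_j}\vartheta\left(\frac L{\sqrt{mT}}+\sqrt{\frac mT}\,\tilde\epsilon_m^2\right).
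\]
If $dT<n_0$, then $\epsilon_m^2\le\sqrt{\HH_\mu/m}$ shows that $m\gamma_m^2\le c_1^2\max(\sqrt{n_0\HH_\mu},\log n_0)$. Let $\log c_2$ be this bound and let $c_3=1$. The probability asserted in Theorem~\ref{thm:main} is then negative, and there is nothing to prove.\qed

\begin{thebibliography}{99}
\small

\bibitem{CR} D. G. Chapman and H. Robbins. Minimum variance estimation without regularity assumptions. \emph{Ann. Math. Statist.} 22, 1951.

\bibitem{DHL} A. S. Dalalyan, M. Hebiri and J. Lederer. On the prediction performance of the Lasso. arXiv:1402.1700, 2014.

\bibitem{HRW} E. C. Hall, G. Raskutti and R. Willett. Inference of high-dimensional autoregressive generalized linear models. arXiv:1605.02693, 2016.

\bibitem{Hoe} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.

\bibitem{KC} A. B. Kock and L. Callot. Oracle inequalities for high dimensional vector autoregressions. arXiv:1311.0811, 2013.

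\bibitem{KY} V. Koltchinskii and M. Yuan. Sparsity in multiple kernel learning. \emph{Ann. Statist.} 38, 2010.

\bibitem{MGB} L. Meier, S. van de Geer and P. B\"uhlmann. High-dimensional additive modeling. \emph{Ann. Statist.} 37, 2009.

\bibitem{ND} A. Nobel and A. Dembo. A note on uniform laws of averages for dependent processes. \emph{Statist. Probab. Lett.} 17, 1993.

\bibitem{RWY} G. Raskutti, M. J. Wainwright and B. Yu. Minimax-optimal rates for sparse additive models over kernel classes via convex programming. \emph{J. Mach. Learn. Res.} 13, 2012.

\bibitem{RLLW} P. Ravikumar, J. Lafferty, H. Liu and L. Wasserman. Sparse additive models. \emph{J. R. Statist. Soc. B} 71, 2009.

\bibitem{TZ} Z. Tan and C.-H. Zhang. Penalized estimation in additive regression with high-dimensional data. arXiv:1704.07229, 2017.

\bibitem{vdG} S. van de Geer. High-dimensional generalized linear models and the lasso. \emph{Ann. Statist.} 36, 2008.

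\bibitem{GB} S. van de Geer and P. B\"uhlmann. On the conditions used to prove oracle results for the Lasso. \emph{Electron. J. Stat.} 3, 2009.

\bibitem{Yu} B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. \emph{Ann. Probab.} 22, 1994.

\bibitem{ZR} H. H. Zhou and G. Raskutti. Non-parametric sparse additive auto-regressive network models. arXiv:1801.07644, 2018.

\end{thebibliography}

\section{Appendix}

Nothing in this appendix is used in the proof of Theorem~\ref{thm:main}.

\subsection{Proof of Theorem~\ref{thm:phi}}

Only the proof of~\eqref{eq:quad} changes. Set $\beta_0=\phi_0^{1/r_\phi}$ in the definitions of $\ell$ and $\eta$, so that $\phi(\ell)\le(m/T)^{r_\phi}=m^{-2}$. Center each $\psi(X_t)$ at its conditional mean given $(X_u)_{u\le t-\ell}$. Along a residue class this gives martingale differences bounded by $2B^2$. With this centering, Hoeffding's inequality shows that a class is bad with probability at most $2(dM)^2e^{-9\Lambda^2/8}\le2(dM)^2e^{-3\Lambda}$.

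Each conditional mean is within $2B^2\phi(\ell)\le B^2\omega_1/2$ of $\E\psi(X_0)$, so~\eqref{eq:quad} still holds when no class is bad. Hence~\eqref{eq:good} has probability at least $1-1/T$. The rest of Section~\ref{sec:proof} applies because $m/T=T^{-2/(r_\phi+2)}\to0$. In the last step, let $\log c_2$ be the square of the bound on $m\gamma_m^2$.\qed

\subsection{Proof of Proposition~\ref{prop:ex}}

Take $p_\theta=N(\theta,1)$, $v=0$, $\vartheta=c_0=1/2$ and $r_\beta=4$, so that $m=\sqrt T$. Let $s\to\infty$ through powers of $4$. Put $D=s^{3/2}$ in case (a) and $D=2$ in case (b). Below, $\lesssim$ hides absolute constants.

\emph{The network.} We build it layer by layer. Once the law of node $k$ is defined, cut $\mathbb R$ into $D$ intervals of equal probability. Let $\HH_k$ consist of the centered functions constant on these intervals, with $\|g_k\|_\HH^2=D\|g_k\|_2^2\ge\|g_k\|_\infty^2$. The Walsh functions form an eigenbasis with $B=1$ and $\mu_1=\dots=\mu_{D-1}=1/D$. Let $I_k$ be the indicator of the top interval, and let $\chi_k=\pm1$ according as node $k$ is above or below its median. The four layers are:
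\begin{itemize}
\item a root $o$, with $f^*=0$;
\item $s$ relays, each with $f^*=I_o-1/D$;
\item two twins $b,b'$, each with $f^*=D^{-1/2}\sum_{k\text{ relay}}\chi_k$;
\item a target, with $f^*=(I_b-1/D)-(I_{b'}-1/D)$.
\end{itemize}
All components lie in the unit ball. In case (b) every marginal is symmetric, so every $\HH_k$ is the span of the sign function. The vector $X_t$ depends only on the Gaussian innovations at times $t-3,\dots,t$, so Assumption~\ref{as:mix}(a) holds with $\beta_0=81$. At a fixed time the four layers depend on disjoint innovations and are independent. Assumptions~\ref{as:noise} and~\ref{as:conv} hold for the Gaussian family.

For each layer, let $A$ be the event that the root value driving it lies in the top interval. Then $\PP(A)=1/D$.

\emph{Fourth moments.} Let $g$ have all its components in the unit ball, and let $G$ be its relay part. Each other layer contributes a centered variable bounded by $2$, so
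\[
\E g^4\le\E G^4+4\E g^2+3(\E g^2)^2,\qquad \E G^2\le\E g^2\le\E G^2+12 .
\]
It is therefore enough to prove $\E G^4\lesssim\E G^2$, which also gives $\E G^2\lesssim1$. Given $A$ or $A^c$, the variable $G$ is a sum of independent terms bounded by $1$. Its conditional fourth moment is thus $\lesssim y+y^2$, where $y$ is its conditional second moment. In case (b), $\|g\|_2\le1$ gives $y\le2\E G^2\le2$, and the claim follows.

In case (a), let $V=\sum_{k\text{ relay}}\|g_k\|_2^2\le s/D\le1$. The density of a relay given $A$, relative to its marginal law, has second moment at most $2e$. By Cauchy--Schwarz,
\[
U:=\sum_{k\text{ relay}}\E\big[|g_k|\bigm|A\big]\lesssim\sqrt{sV}.
\]
We have $|\E[G\mid A]|\le U$ and $\E[G^2\mid A]\le U+U^2$. The law of total variance gives $\E G^2\le V+U^2/(D-1)\lesssim V$, and so $\E[G^2\mid A^c]\lesssim V$ too. Hence
\[
\E G^4\lesssim V+(sV+s^2V^2)/D\lesssim V,
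\]
because $s^2V/D\le s^3/D^2=1$. Lemma~\ref{lem:comp}, applied to the network formed by the root and the relays, gives $V\le e^4\,\E G^2$. This proves the claim.

\emph{The twins almost agree.} The median of a relay lies between its two conditional means, which are at distance $1$. So $\E[\chi_k\mid A]-\E[\chi_k\mid A^c]\ge2/3$. Given $A$ or $A^c$, a twin is sub-Gaussian with variance proxy $1+s/D$, and its two conditional means differ by at least $2s/(3\sqrt D)$. The event that it exceeds their midpoint therefore differs from $A$ with probability at most
\[
\delta=\exp\big(-s^2/(18(D+s))\big)\le e^{-\sqrt s/36}.
\]
This event is nested with $\{I_b=1\}$, which has probability $\PP(A)$. Hence $\PP(I_b\ne\mathbf 1_A)\le2\delta$, and $q:=\PP(I_b\ne I_{b'})$ satisfies $0<q\le4\delta$. Choose $T=\lfloor1/(4Dq^2)\rfloor$. Then $d$ and $D$ are $T^{o(1)}$, and $q=T^{-1/2+o(1)}$.

\emph{The estimator misses the target.} Let $f^*$ and $w$ refer to the target. The variables $f^*(X_t)^2$ are independent Bernoulli variables with mean $q$, and $Tq\to\infty$. Also $\eta\to0$. So with probability tending to one, $q/2\le\|f^*\|_T^2\le2q$ and~\eqref{eq:pen} holds, since the latter needs only Lemma~\ref{lem:conc} and $\eta\le1/4$. On this event, using $\lambda\ge T^{-1/2}$,
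\[
|\langle f^*,g\rangle_T|\le2q\|g\|_\infty\le2q\sqrt D\,N(g)\le\lambda N(g)\le\tfrac14\Omega(g).
\]
The objective~\eqref{eq:obj} equals $\frac14\|g\|_T^2-\langle w+\frac12f^*,g\rangle_T+\Omega(g)\ge\frac38\Omega(g)$. Thus $\hat f=0$, and the squared error is at least $q/2=T^{-1/2+o(1)}$. On the other hand, taking $M=D$ in~\eqref{eq:crit} shows that the right side of~\eqref{eq:main} for the target is at most $T^{-3/4+o(1)}$.\qed

\end{document}
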